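# Nonparametric Bayesian Density Estimation for Planar Shapes with Arbitrarily Many Landmarks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing theory for Bayesian kernel mixtures on planar shape spaces fixes the number of landmarks. This article develops a theory on the infinite-dimensional space of outline shapes, which contains every planar landmark shape space. For every known base probability measure, a Dirichlet process mixture of complex Watson kernels is shown to be strongly consistent at every density of finite entropy. Rates are then obtained, under the same prior on the mixing distribution, for densities that are bounded away from zero and Hölder continuous of order $\beta\le1$. On compact sets with metric entropy of order $\epsilon^{-1/s}$ and polynomially small Fourier tails, the posterior contracts at rate $(\log n)^{-s\beta}$, uniformly in the base measure and the number of landmarks. This is minimax in the worst case over base measures. For Gaussian base measures with variances of order $j^{-\alpha}$, $\alpha>1$, the rate is $(\log n)^{-\alpha\beta/2}$, which is faster than the usual small-ball rate. The exponent is exact for Watson mixtures, although a series estimator improves on it. In the same Gaussian setting, the Watson kernel density estimator with vanishing bandwidth is inconsistent at every density.

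*Some key words:* Complex Watson distribution; Dirichlet process mixture; Functional data; Kullback–Leibler property; Minimax rate; Planar shape space; Posterior consistency.

## 1. INTRODUCTION

Landmarks are often a discretization of an outline, and their number $k$ is chosen by the analyst. A method for estimating the distribution of shapes should therefore remain valid when $k$ is large, and preferably when the whole outline is recorded. We study this question for the complex Watson mixtures of Bhattacharya & Dunson (2010).

Those authors proved that kernel mixture priors on a compact metric space have large Kullback–Leibler support if the kernel is an approximate identity. They verified this for the complex Watson kernel on the shape space $\Sigma_2^k$ of Kendall (1984), with its uniform base measure. Strong consistency on compact spaces was studied by Bhattacharya & Dunson (2012) and Binette & Guillotte (2018). Posterior rates are available on Euclidean spaces (Shen et al., 2013), on compact manifolds (Castillo et al., 2014) and near submanifolds (Berenfeld et al., 2024). These rates concern sample spaces of fixed finite dimension.

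For outlines, Ellingson et al. (2013) developed inference on the mean shape. There is no uniform distribution on this space, so densities must be taken with respect to another base measure, such as a Gaussian one (Dabo-Niang, 2004). Smoothing methods for functional data are usually analysed through small-ball probabilities (Ferraty & Vieu, 2006). The resulting rates are typically logarithmic. For regression, they are optimal at a fixed point (Mas, 2012) and in the worst case over designs (Meister, 2016).

The approximate identity argument does not extend to outlines. We show that, under Gaussian base measures with polynomially decaying variances, Watson kernels centered at typical shapes put almost all their mass on one fixed set of arbitrarily small measure. Nevertheless, mixtures of these kernels approximate every density under every base measure, provided the centers may be much rougher than the data. We use this to prove consistency at every density of finite entropy. For Hölder densities bounded away from zero, we obtain rates that are free of $k$, and in the Gaussian case we determine the exact exponent of the rate. To our knowledge, these are the first posterior contraction rates for kernel mixtures on an infinite-dimensional shape space.

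The main tool is that the Watson kernel, as a function of its parameter, is the likelihood of a preshape observed in white noise after multiplication by a complex normal scalar. Decomposing a measure through a noisy observation is the idea of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). We reduce the resulting mixtures to finite ones by random sampling, as in Han & Verdú (1993). The posterior is controlled by the summability argument of Walker (2004) and Ghosal & van der Vaart (2007). All proofs are in the Appendix.

## 2. DENSITY ESTIMATION ON THE PLANAR SHAPE SPACE $\Sigma_2^\infty$

### 2.1. Geometry

Let $\mathbb H$ be the Hilbert space of square summable complex sequences $z=(z_0,z_1,\ldots)$. Let $\mathbb H_D$ be the subspace on which $z_j=0$ for $j>D$, and let $z^D$ be the projection of $z$ onto it. A centered, parameterized outline is represented by its Fourier coefficients, listed by increasing absolute frequency. Its shape is the complex line $[z]$ that they span, and a unit vector in that line is a preshape. The space $\Sigma_2^\infty$ of all such lines carries the full Procrustes distance

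$$\rho([z],[w])=(1-|z^*w|^2)^{1/2},\qquad \|z\|=\|w\|=1 .$$

Always $\rho\le\|z-w\|$, and $\|z-w\|^2\le2\rho^2$ when $z^*w\ge0$. The discrete Fourier transform identifies $\Sigma_2^k$ isometrically with the lines in $\mathbb H_{k-2}$. We write functions of a shape as functions of its preshape.

### 2.2. Kernel and prior

Let $\lambda$ be a known Borel probability measure on $\Sigma_2^\infty$. Densities of shapes and their norms $\|\cdot\|_p$ refer to $\lambda$. The complex Watson kernel is

$$K(z;y)=\frac{\exp(|z^*y|^2)}{c(y)},\qquad c(y)=\int\exp(|z^*y|^2)\,\lambda(dz),\qquad y\in\mathbb H. \tag{1}$$

It has location $[y]$ and scale $\sigma=\|y\|^{-2}$, and $K(\cdot;0)=1$. We consider the location-scale mixture

$$g(z;Q)=\int K(z;y)\,Q(dy) \tag{2}$$

and the location mixture

$$f(z;P,\sigma)=\int K(z;\sigma^{-1/2}\nu)\,P(d[\nu]),\qquad\|\nu\|=1 . \tag{3}$$

If $\lambda$ is carried by $\Sigma_2^k$, only the first $k-1$ coordinates of $y$ matter. If it is also uniform, (2) is the location-scale model of Bhattacharya & Dunson (2010). For general $\lambda$ the constant $c(y)$ has no closed form, and we do not address computation.

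**ASSUMPTION 1.** *The prior $\Pi$ for $Q$ is a Dirichlet process $\mathrm{DP}(\omega_0P_0)$. Under $P_0$, the coordinates $y_j$ are independent centered complex normal variables with variances $\tau_j^2$, where $\tau_j=\exp\{-\log^2(j+1)\}$.*

Complex normal variables are circularly symmetric throughout. The prior $\Pi$ does not depend on $n$, $k$, $\lambda$ or any smoothness parameter. The data $Z_1,\ldots,Z_n$ are independent with density $f_0$, and $\Pi_n$ denotes the posterior.

### 2.3. Support and consistency

**THEOREM 1.** *Let $\lambda$ be arbitrary and let $\int f_0\log f_0\,d\lambda<\infty$.*

*(i) Under Assumption 1, every Kullback–Leibler neighborhood of $f_0$ has positive prior probability, and $\Pi_n(\|g-f_0\|_1>\epsilon)\to0$ almost surely for every $\epsilon>0$.*

*(ii) In model (3), let $P$ and $\sigma$ be independent a priori. Suppose that the prior for $P$ has full weak support among the distributions on $\Sigma_2^\infty$, and that zero is in the support of the prior for $\sigma$. Then every Kullback–Leibler neighborhood of $f_0$ has positive prior probability.*

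Part (ii) gives weak posterior consistency by Schwartz (1965). Its entropy condition is necessary, because the densities (3) are bounded.

The theorem also covers general compact metric spaces. If $\{m_j\}$ is dense in such a space $(M,d)$, the map $m\mapsto[\{1,2^{-1}d(m,m_1),2^{-2}d(m,m_2),\ldots\}]$ embeds $M$ in $\Sigma_2^\infty$. Hence Theorem 1 applies to the induced kernel under any base probability measure on $M$.

## 3. RATES ON COMPACT SETS OF SHAPES

Fix $0<\beta\le1$ and $L>1$. Let $\mathcal F(\beta,L)$ be the class of densities satisfying

$$L^{-1}\le f\le L,\qquad |f(z)-f(w)|\le L\rho([z],[w])^\beta .$$

In this section these conditions are imposed only on a compact set $M$ that carries $\lambda$.

**ASSUMPTION 2.** *There are $s,B>0$ such that, for all $\epsilon\in(0,1)$, the set $M$ is covered by at most $\exp(B\epsilon^{-1/s})$ balls of radius $\epsilon$ centered in $M$. Moreover, $\|z-z^D\|\le BD^{-1/B}$ for all $[z]\in M$ and $D\ge1$.*

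**THEOREM 2.** *(i) Under Assumptions 1 and 2, there are constants $C$ and $n_0$, depending only on $(s,B,\beta,L,\omega_0)$, such that*

$$E\,\Pi_n\{\|g-f_0\|_1>C(\log n)^{-s\beta}\}\le\exp(-n^{1/2})$$

*for all $n\ge n_0$, all $\lambda$ carried by $M$ and all $f_0\in\mathcal F(\beta,L)$.*

*(ii) Suppose that, for some $b>0$ and all small $\epsilon$, the set $M$ contains at least $\exp(b\epsilon^{-1/s})$ points at mutual distances at least $\epsilon$. Then, for some $c>0$ and all large $n$,*

$$\sup_\lambda\ \inf_{\hat f}\ \sup_{f_0\in\mathcal F(\beta,L)}E\|\hat f-f_0\|_1\ge c(\log n)^{-s\beta},$$

*where $\lambda$ ranges over probability measures on $M$ and $\hat f$ over all estimators.*

Both parts apply to outlines of Sobolev smoothness $s$, that is, to $M=\{[z]:\sum_j(j+1)^{2s}|z_j|^2\le R\}$ with $R>1$. The posterior mean then attains the worst-case minimax rate without knowledge of $s$ or $\beta$. The upper bound holds for all base measures on $M\cap\Sigma_2^k$ with the same constants, so $k$ may grow arbitrarily fast with $n$.

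## 4. GAUSSIAN BASE MEASURES

### 4.1. The posterior rate

A common model for outlines perturbs a template by a Gaussian process. Give the shape $[(1,x)]$ the tangent coordinates $x=(x_1,x_2,\ldots)$, and put $r(x)=(1+\|x\|^2)^{1/2}$. The shapes with coordinates $x$ and $x+\delta$ satisfy

$$\rho^2=\frac{\|\delta\|^2-|x^*\delta|^2/r(x)^2}{r(x+\delta)^2},\qquad\text{so that}\qquad\frac{\|\delta\|}{r(x)r(x+\delta)}\le\rho\le\|\delta\| . \tag{4}$$

**ASSUMPTION 3.** *The measure $\lambda$ is the law of $[(1,X)]$, where the $X_j$ are independent centered complex normal variables with nonincreasing variances $v_j$. For some $\alpha>1$, the sequence $j^\alpha v_j$ is bounded away from zero and infinity.*

Perturbations of Brownian type have $\alpha=2$. Under Assumption 3, outlines have Sobolev smoothness $s$ only for $s<(\alpha-1)/2$, and a ball of probability $1/n$ around the template has radius of order $(\log n)^{-(\alpha-1)/2}$. Both Theorem 2 and the small-ball analysis thus suggest the rate $(\log n)^{-(\alpha-1)\beta/2}$. The posterior does better.

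**THEOREM 3.** *Under Assumptions 1 and 3, there is a constant $C$ such that, for all large $n$,*

$$\sup_{f_0\in\mathcal F(\beta,L)}E\,\Pi_n\{\|g-f_0\|_1>C(\log n)^{-\alpha\beta/2}\}\le\exp(-n^{1/2}).$$

The gain comes from concentration of measure. Given a noisy observation of an outline, the uncertainty about the outline is governed by the trace of the conditional covariance. The uncertainty about a Hölder function of the outline is governed by its largest eigenvalue.

**THEOREM 4.** *Under Assumption 3, there are $f_0\in\mathcal F(\beta,L)$ and $c>0$ such that, for all large $n$, every mixture $g$ of at most $n$ kernels (1) satisfies*

$$\|g-f_0\|_1\ge\delta_n=c(\log n)^{-\alpha\beta/2}(\log\log n)^{-3}.$$

*Consequently $\Pi_n(\|g-f_0\|_1\le\delta_n/2)\to0$, uniformly in the data, under any fixed Dirichlet process prior for $Q$.*

No restriction is placed on the locations or scales in Theorem 4. Together, Theorems 3 and 4 determine the posterior rate over $\mathcal F(\beta,L)$ up to a power of $\log\log n$.

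### 4.2. Comparison with frequentist estimators

In the simulations of Bhattacharya & Dunson (2010), the Bayes estimate outperformed the kernel density estimate $\hat f_\sigma=n^{-1}\sum_iK(\cdot;\sigma^{-1/2}Z_i)$. For outlines, the latter has asymptotically the largest possible error.

**PROPOSITION 1.** *Under Assumption 3, for every density $f_0$ and every sequence $\sigma_n\to0$, we have $\inf_{\sigma\le\sigma_n}\|\hat f_\sigma-f_0\|_1\to2$ in probability.*

The mechanism is the one behind the failure of the density theorem for certain Gaussian measures (Preiss, 1981); see Wang et al. (2026) for a spectral characterization of Lebesgue differentiation. Proposition 1 concerns kernels normalized to be densities, as in (1), and not estimators normalized at the point of evaluation.

The exponent $\alpha\beta/2$ is not minimax at a Gaussian base measure. This follows from Hermite approximation, as studied for Lipschitz maps by Adcock et al. (2024).

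**PROPOSITION 2.** *Under Assumption 3, an orthogonal series estimator has $L^1$ risk $O\{(\log n)^{-(\alpha+1)\beta/2}\}$, uniformly over $\mathcal F(\beta,L)$.*

## APPENDIX

### *Preliminary lemmas*

The positive constants $c$ and $C$ may change from line to line. Let $N_t$ be the centered complex normal law of variance $t$. Let $W$ be standard complex normal on $\mathbb H_D$, with density $\phi(y)\propto\exp(-\|y\|^2)$, and let $\zeta\sim N_t$ be independent of $W$. Define

$$p(y\mid z)=\frac1{1+t}\exp\Big(\frac t{1+t}|z^*y|^2\Big)\phi(y),\qquad h_\psi(z)=\int_{\mathbb H_D}\psi(y)\,p(y\mid z)\,dy .$$

For bounded measurable $\psi\ge0$, the function $h_\psi$ is an unnormalized mixture of the kernels (1).

**LEMMA 1.** *For every preshape $z$,*

$$p(y\mid z)=\int\phi(y-\zeta z^D)\exp(-|\zeta|^2\|z-z^D\|^2)\,N_t(d\zeta). \tag{A1}$$

*Hence $0\le E\psi(\zeta z^D+W)-h_\psi(z)\le t\|z-z^D\|^2\sup\psi$.*

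*Proof.* The integrand equals $\phi(y)\exp\{2\,\mathrm{Re}(\bar\zeta z^*y)-|\zeta|^2\}$, and a Gaussian integration gives (A1). The second claim follows from $0\le1-e^{-u}\le u$ for $u\ge0$. □

We shall also use the elementary inequality

$$|\log K(z;y)-\log K(z;y')|\le2(\|y\|+\|y'\|)\|y-y'\| . \tag{A2}$$

Assumption 1 is in force in Lemmas 2–4. Write $Q=\sum_l\pi_l\delta_{\theta_l}$ in stick-breaking form (Sethuraman, 1994), and put $d_j=1/\{2(j+1)\}$. Then $2\sum_jd_j^2<1$, and $\sum_j(\tau_j/d_j)^a<\infty$ for every $a>0$.

**LEMMA 2.** *Let $g_*=\sum_{l=1}^mw_lK(\cdot;y_l)$ be a mixture with $y_l\in\mathbb H_D$ and $\|y_l\|\le R$, where $R\ge1$. For $\eta\in(0,1)$,*

$$-\log\Pi\{g(\cdot;Q)\ge e^{-\eta}g_*\}\le Cm(R^2\tau_D^{-2}+R/\eta+\log m).$$

*Proof.* By (A2), the event occurs if, for all $l\le m$,

$$0\le\pi_l-(1-\eta/4)w_l\le\eta/(8m),\qquad\|\theta_l-y_l\|\le\delta=\eta/(24R).$$

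The density of $(\pi_1,\ldots,\pi_m)$ is at least $\omega_0^m(1-\sum_{l\le m}\pi_l)^{\omega_0}$. The conditions on the weights therefore have probability at least $\{\omega_0\eta/(8m)\}^m(\eta/8)^{\omega_0}$. The Cameron–Martin formula and symmetry give

$$P_0(\|y-y_l\|\le\delta)\ge\exp(-R^2\tau_D^{-2})\,P_0(\|y\|\le\delta).$$

The last probability is at least $\prod_j\{1-\exp(-\delta^2d_j^2/\tau_j^2)\}$. This is at least $e^{-C/\delta}$, since $-\log(1-e^{-u^2})\le C/u$. □

Let $R_n(Q)=\prod_ig(Z_i;Q)/f_0(Z_i)$.

**LEMMA 3.** *Fix $A>0$. For $n\ge n_0(A,\omega_0)$, all $\lambda$ and $f_0$, and $(\log n)^{-A}\le\delta<1$, with probability at least $1-2e^{-n\delta^2/4}$,*

$$\int_{\|g-f_0\|_1>12\delta}R_n\,d\Pi\le2e^{-n\delta^2/4}.$$

*Proof.* We first partition the kernel parameters. On the shell $R-1\le\|y\|<R$, where $R=1,2,\ldots$, put $\eta=\delta/(8R)$. Divide the ranges of the real and imaginary parts of $y_j$ into intervals of length $\eta d_j$, one of them centered at zero. Almost surely, all but finitely many coordinates lie in their central intervals, so countably many cells carry $P_0$. By (A2), kernels from one cell are within $\delta$ of each other in $L^1$.

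Fix $a\in(0,1)$ with $2aA<1$. For each real coordinate, the Gaussian tail bound shows that the fourth roots of the interval probabilities sum to at most

$$1+C\tau_j/(\eta d_j)\le\exp[C\{\tau_j/(\eta d_j)\}^a].$$

The shell has probability at most $Ce^{-cR^2}$. Since $P_0(E\cap E')^{1/2}\le P_0(E)^{1/4}P_0(E')^{1/4}$, the square roots of the cell probabilities have sum

$$S\le\sum_RC\exp\{-cR^2+C(R/\delta)^a\}\le\exp(C\delta^{-2a})=n^{o(1)} .$$

Let $m=\lceil n\delta^2/\log n\rceil$. The variable $-\log\sum_{l>m}\pi_l$ is gamma with shape $m$ and rate $\omega_0$, so

$$\Pi\Big(\sum_{l>m}\pi_l>\delta\Big)\le\frac{\{\omega_0\log(1/\delta)\}^m}{m!}\le e^{-n\delta^2/2}.$$

The integral of $R_n$ over this event has expectation at most $e^{-n\delta^2/2}$.

Partition the complementary event according to the cells containing $\theta_1,\ldots,\theta_m$, and according to at most $(5/\delta)^m$ sets of $\ell^1$ diameter at most $\delta$ for $(\pi_1,\ldots,\pi_m)$. Each resulting set $\mathcal A$ has $L^1$ diameter at most $4\delta$, and

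$$\sum_{\mathcal A}\Pi(\mathcal A)^{1/2}\le(5S/\delta)^m\le e^{n\delta^2}.$$

Suppose that $\mathcal A$ contains a density farther than $12\delta$ from $f_0$. Every average of its members is then at least $8\delta$ from $f_0$, and so has Hellinger affinity at most $1-8\delta^2$ with $f_0$. The predictive densities under the prior restricted to $\mathcal A$ are such averages. Conditioning on the observations successively gives

$$E\Big(\int_{\mathcal A}R_n\,d\Pi\Big)^{1/2}\le\Pi(\mathcal A)^{1/2}e^{-8n\delta^2}.$$

Sum over these sets and apply Markov's inequality to each of the two parts. □

**LEMMA 4.** *Let $L^{-1}\le f_0\le L$, $f=f_0-1/(2L)$ and $\epsilon_n=(\log n)^{-b}$, where $b>0$. Suppose that there are $t>0$, $D\le(\log n)^A$, a bounded $\psi\ge0$ and a positive probability density $q$ on $\mathbb H_D$ such that $\int\|y\|^2q(y)\,dy\le(\log n)^A$ and*

$$\|h_\psi-f\|_2\le A\epsilon_n,\qquad\int\Big\{\int\frac{\psi(y)^2p(y\mid z)^2}{q(y)}\,dy\Big\}^{1/2}\lambda(dz)\le n^{1/16}. \tag{A3}$$

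*Then $E\,\Pi_n(\|g-f_0\|_1>C\epsilon_n)\le\exp(-n^{1/2})$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $(A,b,L,\omega_0)$.*

*Proof.* Let $m=\lceil n^{1/4}\rceil$, draw $Y_1,\ldots,Y_m$ independently from $q$, and put

$$\tilde h(z)=m^{-1}\sum_l\psi(Y_l)\,p(Y_l\mid z)/q(Y_l). \tag{A4}$$

By (A3), $E\|\tilde h-h_\psi\|_1\le n^{-1/16}$. Markov's inequality provides a realization with $\|\tilde h-h_\psi\|_1\le\epsilon_n^2$ and $\max_l\|Y_l\|^2\le n^{1/2}$.

Let $h_*=\tilde h+1/(2L)$ and $I=\int h_*\,d\lambda$, so that $I\le2$ for large $n$. Then $g_*=h_*/I$ is a mixture of $m+1$ kernels. Since $h_*\ge1/(2L)$ and $f_0\le L$,

$$(f_0-h_*)^2/h_*\le C\min\{(f_0-h_*)^2,|f_0-h_*|\}\le C\{(f-h_\psi)^2+|h_\psi-\tilde h|\}.$$

Therefore

$$\int\frac{f_0^2}{g_*}\,d\lambda=I(2-I)+I\int\frac{(f_0-h_*)^2}{h_*}\,d\lambda\le1+C_0\epsilon_n^2 .$$

By Markov's inequality, $\prod_if_0(Z_i)/g_*(Z_i)\le\exp\{(C_0+1)n\epsilon_n^2\}$ with probability at least $1-e^{-n\epsilon_n^2}$.

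Lemma 2 with $\eta=\epsilon_n^2$ gives a prior probability of at least $\exp(-n^{3/4+o(1)})$, because $\tau_D^{-2}=n^{o(1)}$. On the preceding event, then, $\int R_n\,d\Pi\ge\exp\{-(C_0+3)n\epsilon_n^2\}$. Lemma 3 with $\delta^2=4(C_0+4)\epsilon_n^2$ completes the proof. □

### *Proof of Theorem 1*

Let $\mathcal C$ be the set of finite nonnegative combinations of kernels with parameters in $\bigcup_D\mathbb H_D$. We show that $\mathcal C$ is dense among the nonnegative functions in $L^1(\lambda)$. It suffices to approximate a bounded continuous $F\ge0$.

Take $\psi(y)=F([y^J])$ with $J\le D$. By Lemma 1, $h_\psi\le\sup F$, and for each $z$,

$$\lim_{J\to\infty}\lim_{t\to\infty}\lim_{D\to\infty}h_\psi(z)=\lim_{J\to\infty}\lim_{t\to\infty}EF([\zeta z^J+W^J])=\lim_{J\to\infty}F([z^J])=F([z]).$$

By dominated convergence, $\|h_\psi-F\|_1$ can be made arbitrarily small. Now form (A4) with $q=\phi$. For each $z$, the quantity $E|\tilde h(z)-h_\psi(z)|$ is at most $2\sup F$ and tends to zero as $m\to\infty$. Hence $E\|\tilde h-h_\psi\|_1\to0$, which proves denseness.

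Choose $h_j\in\mathcal C$ converging to $f_0$ in $L^1$ and almost everywhere. For $\eta\in(0,1)$, Fatou's lemma gives

$$\liminf_j\int f_0\log(\eta+h_j)\,d\lambda\ge\int f_0\log f_0\,d\lambda .$$

Also $\int(\eta+h_j)\,d\lambda\to1+\eta$. Normalizing $\eta+h_j$ for large $j$ gives a finite mixture $g_*=\sum_lw_lK(\cdot;y_l)$ with $\int f_0\log(f_0/g_*)\,d\lambda<\eta$.

Lemma 2 now gives the Kullback–Leibler property. Together with the strong law, it gives $\liminf n^{-1}\log\int R_n\,d\Pi\ge-2\eta$ almost surely. As $\eta$ is arbitrary, Lemma 3 with fixed $\delta$ and the Borel–Cantelli lemma prove (i).

For (ii), choose $\sigma$ in the prior support with $\sigma^{-1}>\max_l\|y_l\|^2$. Replace $y_l$ by $y_l+(\sigma^{-1}-\|y_l\|^2)^{1/2}e_j$, where $e_j$ is a coordinate vector. For large $j$, all these parameters have scale $\sigma$. As $j\to\infty$ the new kernels converge pointwise to the old ones, with logarithms bounded in absolute value by $\sigma^{-1}$. Some finite location mixture therefore has divergence less than $\eta$ from $f_0$.

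Take small disjoint open balls around its distinct locations. Require $P$ to give each ball more than $e^{-\eta}$ times the corresponding weight, and require the scale to be close to $\sigma$. This event has positive prior probability, and by (A2) the divergence on it is less than $3\eta$. □

### *Proof of Theorem 2*

(i) We verify the conditions of Lemma 4. Put $H=(\log n)/600$, $\epsilon=(B/H)^s$ and $t=H/\epsilon^2$. Let $D$ be the least positive integer with $BD^{-1/B}\le\epsilon t^{-1/2}$. Both $t$ and $D$ are bounded by powers of $\log n$. Let $\nu_1,\ldots,\nu_J$ be preshapes of an $\epsilon$-net in $M$, with $J\le e^H$.

Let $T(y)=\max_l|\nu_l^*y|$, attained at $\hat\nu(y)$, and set

$$\psi(y)=f\{\hat\nu(y)\}\,\chi\{t^{-1/2}T(y)\},\qquad\chi(u)=c_0(1-u)_+ .$$

The absolute constant $c_0$ is chosen so that $E\chi(t^{-1/2}|\zeta|)=1$.

Fix $[z]\in M$, and put $Y=\zeta z^D+W$ and $\tilde z=\zeta z/|\zeta|$. Let $V$ be the largest norm of the projection of $W$ onto the span of a pair $\nu_l^D,\nu_{l'}^D$. It is independent of $\zeta$, and a union bound gives $EV^2\le CH$.

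Let $\nu$ be a net point within $\epsilon$ of $[z]$. Choose phases so that $\nu^*\tilde z\ge0$ and $\hat\nu^*Y=T(Y)$. Projection onto $\mathbb H_D$ changes inner products between preshapes in $M$ by at most $\epsilon^2$. Hence the inequality $\mathrm{Re}\,(\hat\nu-\nu)^*Y\ge0$ implies

$$|\zeta|\big(\tfrac12\|\hat\nu-\tilde z\|^2-3\epsilon^2\big)\le\big(\|\hat\nu-\tilde z\|+2^{1/2}\epsilon\big)V .$$

Thus $\rho([\hat\nu],[z])\le C(\epsilon+V/|\zeta|)$. Also $|T(Y)-|\zeta||\le2\epsilon^2|\zeta|+V$. Since $E|\zeta|^{-1}=(\pi/t)^{1/2}$, it follows that

$$E\big|\psi(Y)-f(z)\chi(t^{-1/2}|\zeta|)\big|\le C\epsilon^\beta .$$

Lemma 1 gives $\sup_M|h_\psi-f|\le C\epsilon^\beta$, which implies the first part of (A3).

Let $q_l$ be the density of $\zeta\nu_l^D+W$, and let $q=J^{-1}\sum_lq_l$. Its second moment is at most $t+D+1$. Let $\nu=\nu_l$ be as above, now with $\nu^*z\ge0$; the phase does not affect $q_l$. By (A1) and the Cauchy–Schwarz inequality,

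$$\frac{p(y\mid z)^2}{q_l(y)}\le\int\frac{\phi(y-\zeta z^D)^2}{\phi(y-\zeta\nu^D)}\,N_t(d\zeta)\le\int e^{4\epsilon^2|\zeta|^2}\phi\{y-\zeta(2z-\nu)^D\}\,N_t(d\zeta).$$

Where $\psi\ne0$ we have $|\nu^*y|\le t^{1/2}$. For $\epsilon\le1/8$ we have $|\nu^*(2z-\nu)^D|\ge1-4\epsilon^2\ge1/2$. Consequently

$$\int\frac{\psi(y)^2p(y\mid z)^2}{q(y)}\,dy\le CJ\sup_{u\ge0}\exp\{4\epsilon^2u^2-(u/2-t^{1/2})_+^2\}\le Ce^{65H},$$

because the exponent is nonpositive for $u\ge4t^{1/2}$. The right side is at most $n^{1/8}$ for large $n$, so (A3) holds.

(ii) Choose $\epsilon$ of order $(\log n)^{-s}$ such that $M$ contains $4n$ points at mutual distances at least $\epsilon$. Let $\lambda$ be uniform on them, and group them into $2n$ pairs. On each pair, let $f_0$ take the values $1\pm\epsilon^\beta/2$, in an order decided by an independent fair coin. For large $n$, McShane's extension followed by truncation makes $f_0$ a member of $\mathcal F(\beta,L)$ on $M$.

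At least $n$ pairs contain no observation, and their coins remain fair given the data. Each contributes at least $\epsilon^\beta/(4n)$ to the conditional risk of any estimator. The Bayes risk is therefore at least $\epsilon^\beta/4$. □

### *Proof of Theorem 3*

We again verify the conditions of Lemma 4, now in tangent coordinates. Let $t\ge1$ and $D=\lceil t^{2/(\alpha-1)}\rceil$, so that $\sum_{j>D}v_j\le Ct^{-2}$. Write $r=r(x)$ and $p_a(y\mid x)=\phi\{y-a(1,x^D)\}$. Substituting $\zeta=ra$ in (A1) gives

$$p(y\mid z)=\int p_a(y\mid x)\,e^{-|a|^2\|x-x^D\|^2}N_{t/r^2}(da),\qquad N_{t/r^2}\le r^2N_t . \tag{A5}$$

Let $\chi(u)=(1-u)_+$ and $w(x)=\int\chi(t^{-1/2}|a|)\,N_{t/r^2}(da)$. The function $w$ does not depend on $t$, is Lipschitz, and is bounded away from zero. By (4), $F=f/w$ is bounded and $\beta$-Hölder in $x$.

Fix $a\ne0$, and let $Y=a(1,X^D)+W$, with $X$ as in Assumption 3 and independent of $W$. Given $Y=y$, the $X_j$ are independent complex normal with means and variances

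$$m_j(a,y)=\frac{\bar av_jy_j}{1+|a|^2v_j},\qquad s_j(a)^2=\frac{v_j}{1+|a|^2v_j}\qquad(1\le j\le D).$$

For $j>D$ they have mean zero and variance $v_j$. Let $\Psi(a,y)$ be the expectation of $F$ under this law, and define

$$\psi(y)=\chi(t^{-1/2}|y_0|)\,\Psi(y_0,y).$$

Thus the coordinate $Y_0=a+W_0$ is used to estimate $a$.

The conditional covariance has operator norm at most $b^2=\max(|a|^{-2},v_{D+1})$. By infimal convolution, $F$ is uniformly within $Cb^\beta$ of a function with Lipschitz constant $Cb^{\beta-1}$. Gaussian concentration therefore gives

$$[E\{F(X)-\Psi(a,Y)\}^4]^{1/4}\le Cb^\beta .$$

If $|W_0|\le|a|/2$, replacing $a$ by $Y_0$ multiplies each $m_j$ and $s_j$ by $1+O(|W_0|/|a|)$, uniformly in $j$. Couple the two Gaussian laws through the same standard normal variables. Since $\sum_js_j^2\le\sum_jv_j$, this gives

$$|\Psi(Y_0,Y)-\Psi(a,Y)|\le C(|W_0|/|a|)^\beta\{1+\|m(a,Y)\|\}.$$

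The same bound holds if $|W_0|>|a|/2$, because $F$ is bounded. Here $W_0$ is independent of $m(a,Y)$, and $E\|m(a,Y)\|^4\le E\|X\|^4$. As $\chi$ is Lipschitz, we conclude that

$$[E\{\psi(Y)-\chi(t^{-1/2}|a|)F(X)\}^4]^{1/4}\le C(|a|^{-\beta}+t^{-\beta/2}). \tag{A6}$$

Since $f=wF$, (A5) implies

$$|h_\psi(x)-f(x)|\le r^2\int E\big\{|\psi(Y)-\chi(t^{-1/2}|a|)F(x)|\ \big|\ X=x\big\}\,N_t(da)+Ct\|x-x^D\|^2 .$$

Take $L^2(\lambda)$ norms, using the Minkowski and Hölder inequalities, (A6) and $Er(X)^8<\infty$. Since $\int|a|^{-\beta}N_t(da)=Ct^{-\beta/2}$, we obtain $\|h_\psi-f\|_2\le Ct^{-\beta/2}$.

For the second part of (A3), let $q_a(y)=Ep_a(y\mid X)$ and $q=\int q_a\,N_t(da)$. The second moment of $q$ is at most $Ct+D+1$. By (A5) and the Cauchy–Schwarz inequality,

$$\frac{p(y\mid z)^2}{r^4q(y)}\le\int\frac{p_a(y\mid x)^2}{q_a(y)}\,N_t(da).$$

For fixed $a$, the integral of $p_a^2/q_a$ over $\lambda(dx)$ and over $\{y:|y_0|\le t^{1/2}\}$ factorizes across coordinates. It equals

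$$\mathrm{pr}(|a+W_0|\le t^{1/2})\prod_{j=1}^D(1+|a|^2v_j)^2\le\exp\{-(|a|-t^{1/2})_+^2+C|a|^{2/\alpha}\}\le\exp(Ct^{1/\alpha}).$$

A further application of the Cauchy–Schwarz inequality, with $Er(X)^4<\infty$, bounds the second expression in (A3) by $C\exp(Ct^{1/\alpha})$. Taking $t=c(\log n)^\alpha$ with $c$ small verifies (A3) with $\epsilon_n=(\log n)^{-\alpha\beta/2}$. □

### *Proof of Theorem 4*

Write $u=\mathrm{Re}\,x_1$, and let $\tilde x$ collect the other real coordinates. Define

$$F(x)=e^{-\|x\|^2}\sum_{l\ge1}2^{-l\beta}l^{-2}\cos(2^lu).$$

The series is bounded and $\beta$-Hölder in $u$. To see that $F$ is $\beta$-Hölder for $\rho$, let $r=r(x)\le r(x')$. If $\rho\le1/(2r)$, then (4) gives $r(x')\le2r$ and $\|x-x'\|\le2r^2\rho$. Hence $|F(x)-F(x')|\le Cr^3e^{-r^2}\rho^\beta$. Otherwise $|F(x)-F(x')|\le Ce^{-r^2}\le C\rho$. So $F$ extends to $\Sigma_2^\infty$, and the density $f_0\propto1+c_1F$ belongs to $\mathcal F(\beta,L)$ for small $c_1>0$.

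Let $g$ be a mixture of at most $n$ kernels. We show that, on a set of measure at least one half, $g$ has almost no oscillation in $u$ at a certain frequency.

*Step 1: a set on which large exponents carry little mass.* Choose $C_1\ge1$ with $v_{N+1}\le C_1v_{2N}$ for all $N$. Put $N=\lceil16C_1\log n\rceil$ and $\xi=(v_j^{-1/2}x_j)_{N<j\le2N}$. For each parameter $y$ of $g$, let $e_y\in\mathbb C^N$ be a unit vector whose span contains $(v_j^{1/2}y_j)_{N<j\le2N}$. Let $\Omega$ be the event that

$$1+\|\tilde x\|^2\le A_0,\qquad\|\xi\|^2\ge N/2,\qquad|e_y^*\xi|^2\le N/(8C_1)\ \text{ for every parameter }y\text{ of }g.$$

It depends only on $\tilde x$. The last condition fails with probability at most $1/n$, so $\lambda(\Omega)\ge1/2$ for a suitable constant $A_0$ and large $n$.

Fix one parameter $y$, and write $S(x)=|z^*y|^2=|(1,x)^*y|^2/(1+\|x\|^2)$. Put $\tau=C_2N^\alpha\log N$ and $\tau'=\tau/\{2(A_0+4)\}$. Let

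$$E=\Omega\cap\{u^2\le2\alpha\log N,\ S>\tau'\}.$$

Let $\Phi$ multiply the component of $\xi$ orthogonal to $e_y$ by $\vartheta=(4C_1)^{-1/2}$, leaving all else fixed. This preserves the numerator of $S$. On $\Omega$, the sum $\sum_{N<j\le2N}|x_j|^2$ is at least $v_{2N}\|\xi\|^2$ before the map, and afterwards it is at most

$$v_{2N}(N/8+\|\xi\|^2/4)\le v_{2N}\|\xi\|^2/2 .$$

So $\Phi$ decreases $\|x\|^2$ by at least $cN^{1-\alpha}$. On $E$ it therefore increases $S$ by at least $cC_2N$, with $c$ independent of $C_2$. The map is injective, has Jacobian at least $\vartheta^{2N}$, and does not decrease the Gaussian density of $\xi$. Hence

$$c(y)\ge\int_{\Phi(E)}e^S\,d\lambda\ge\vartheta^{2N}e^{cC_2N}\int_Ee^S\,d\lambda .$$

Fix $C_2$ so large that $\int_EK(\cdot;y)\,d\lambda\le e^{-N}$. The measure $d\mu=e^{-u^2}1_\Omega K(\cdot;y)\,d\lambda$ then satisfies

$$\mu(S>\tau')\le e^{-N}+N^{-2\alpha}. \tag{A7}$$

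*Step 2: the oscillation of one kernel.* For fixed $\tilde x$ in $\Omega$, we have $S=|b_0+b_1u|^2/(A+u^2)$ with $1\le A\le A_0$. Put $\kappa(\tilde x)=|b_0|^2+|b_1|^2$.

Suppose that $\kappa>\tau$. Then $\max\{S(u),S(-u)\}\ge2\tau'$ for $1\le u\le2$. The integral of $e^{S-u^2}$ against the law of $u$ is thus at least $ce^{2\tau'}$, while $\{S\le\tau'\}$ contributes at most $e^{\tau'}$. It follows that $\mu(\kappa>\tau)\le2\mu(S>\tau')$ for large $n$.

Suppose instead that $\kappa\le\tau$. The rational function $S$ extends analytically to $|\mathrm{Im}\,u|\le1/2$, where $|S|\le2\tau$. By Cauchy's estimate, $|S''|\le64\tau$ on $|\mathrm{Im}\,u|\le1/4$. For real $u$ and $0\le\eta\le1/4$, therefore,

$$\mathrm{Re}\,S(u+i\eta)\le S(u)+32\tau\eta^2 .$$

Shift the contour in $\int\exp\{i\omega u+S(u)-(1+v_1^{-1})u^2\}\,du$ upwards by $\eta=\omega/(66\tau)$. Provided that $\eta\le1/4$ and $\tau\ge1+v_1^{-1}$, the modulus of the integral is at most $\exp\{-\omega^2/(132\tau)\}$ times its value at $\omega=0$.

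Let $\omega$ be the least power of two with $\omega^2\ge264\alpha\tau\log N$. Then $\omega$ is of order $N^{\alpha/2}\log N$, and both provisos hold for large $n$. Combining the two cases with (A7) gives

$$\Big|\int\cos(\omega u)\,d\mu\Big|\le3N^{-2\alpha}+2e^{-N}.$$

*Step 3: comparison with $f_0$.* Define $\Lambda(h)=\int_\Omega h\cos(\omega u)e^{-u^2}\,d\lambda$, so that $|\Lambda(h)|\le\|h\|_1$. Averaging Step 2 over the components gives $|\Lambda(g)|\le CN^{-2\alpha}$.

Every term in the expansion of $\Lambda(f_0)$ is nonnegative, because centered Gaussian functions have positive Fourier transforms. The term with $2^l=\omega$ gives

$$\Lambda(f_0)\ge c\,\omega^{-\beta}(\log\omega)^{-2}\ge cN^{-\alpha\beta/2}(\log N)^{-3}.$$

This proves the first assertion.

Given the data and the $n$ latent kernel parameters, conjugacy of the Dirichlet process gives $Q=(1-V)Q_1+VQ_2$. Here $Q_1$ has at most $n$ atoms, and $V\sim\mathrm{Be}(\omega_0,n)$, where $\omega_0$ is the total prior mass. Thus $\|g(\cdot;Q)-f_0\|_1\ge\delta_n-2V$. The posterior probability in the theorem is at most $4\omega_0/(n\delta_n)$, which tends to zero. □

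### *Proof of Proposition 1*

Write $\xi_j(x)=v_j^{-1/2}x_j$. For a constant $\epsilon>0$ chosen below, let

$$A_l=\Big\{x:\sum_{j\le N}|\xi_j(x)|^2\le(1-\epsilon)N\text{ for some }N\ge l\Big\}.$$

By the strong law, $\lambda(A_l)\to0$. Fix $l$ and a point $x$ with $N^{-1}\sum_{j\le N}|\xi_j(x)|^2\to1$. We show that the kernel centered at $x$ gives $A_l$ a mass tending to one as $\sigma\to0$. Constants other than $\epsilon$ may depend on $x$.

Put $t=1/\{\sigma r(x)^2\}$, $N=\lfloor t^{1/\alpha}\rfloor$ and $p_j=tv_j/(1+tv_j)$. Let $\Gamma$ be the law proportional to $\exp(-t\|x'-x\|^2)\lambda(dx')$. Under $\Gamma$, the $\xi_j(x')$ are independent complex normal with means $p_j\xi_j(x)$ and variances $1-p_j$. Summation by parts gives $\sum_jp_j\{1+|\xi_j(x)|^2\}\le CN$ and

$$E_\Gamma\sum_{j\le N}|\xi_j(x')|^2=N-\sum_{j\le N}p_j(1-p_j)+o(N).$$

For $N/2\le j\le N$, the numbers $tv_j$ are bounded away from zero and infinity. The last display is therefore eventually at most $(1-2\epsilon)N$, for an $\epsilon$ depending only on $\lambda$. Gaussian concentration gives $\Gamma(A_l^c)\le e^{-cN}$.

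Let $\delta=x'-x$, $U=t\|\delta\|^2$ and $V=t|x^*\delta|^2/r(x)^2$. By (4), on $\{\|\delta\|\le\eta\}$ with $\eta\le1$,

$$-U-2\eta U\le-\rho^2/\sigma\le-U+V+2\eta U .$$

Under $\Gamma$, a direct calculation gives $\log E_\Gamma e^{aU}\le CaN$ for $0\le a\le1/2$. The variable $t^{1/2}x^*\delta$ is complex normal, with variance at most $\|x\|^2$ and mean $O(Nt^{-1/2})=o(N^{1/2})$. Hence $\log E_\Gamma e^{bV}=o(N)$ for some $b>1$.

By Hölder's inequality, $E_\Gamma(e^{V+2\eta U};A_l^c)\le\exp\{-c'N+C\eta N+o(N)\}$ for small $\eta$, with $c'$ and $C$ independent of $\eta$. By Markov's inequality and $N/t\to0$, we have $E_\Gamma(e^{-2\eta U};\|\delta\|\le\eta)\ge e^{-C\eta N}/2$. For small fixed $\eta$, the kernel mass of $A_l^c\cap\{\|\delta\|\le\eta\}$ therefore tends to zero. So does the mass of $\{\|\delta\|>\eta\}$, since $\rho$ is bounded away from zero there and $x$ lies in the support of $\lambda$.

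Dominated convergence now gives $E\sup_{\sigma\le\sigma_n}\int_{A_l^c}\hat f_\sigma\,d\lambda\to0$. Finally, $\|\hat f_\sigma-f_0\|_1\ge2\int_{A_l}(\hat f_\sigma-f_0)\,d\lambda$, and $\int_{A_l}f_0\,d\lambda\to0$ as $l\to\infty$. □

### *Proof of Proposition 2*

Use real coordinates, with variances $v_i'$. Let $H_\nu$ be the orthonormal Hermite polynomials, and put $|\nu|_v=\sum_i\nu_i/v_i'$. A function with Lipschitz constant $\ell$ has coefficients $F_\nu$ satisfying $\sum_\nu|\nu|_vF_\nu^2\le\ell^2$. This follows from the Hermite expansion of the gradient, after conditioning on finitely many coordinates.

Approximate $f_0$ uniformly within $CT^{-\beta/2}$ by a function with $\ell=CT^{(1-\beta)/2}$. Projection of $f_0$ onto the span of $\{H_\nu:|\nu|_v\le T\}$ then has $L^2$ error at most $CT^{-\beta/2}$. For any $a>0$, the number of these indices is at most

$$e^{aT}\prod_i(1-e^{-a/v_i'})^{-1}\le\exp(aT+Ca^{-1/\alpha}).$$

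Taking $a=T^{-\alpha/(\alpha+1)}$ and $T=c(\log n)^{\alpha+1}$, with $c$ small, makes this at most $n^{1/2}$. Each empirical coefficient $n^{-1}\sum_iH_\nu(Z_i)$ has variance at most $L/n$. The $L^1$ risk is therefore at most $CT^{-\beta/2}+Cn^{-1/4}$. □
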